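# TENURE: A Sharp Fault Threshold for Certifying Most Tasks of a Standing LLM-Agent Committee

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single task, a rule that never errs can certify the honest mode of a large group of stochastic agents only up to a fault fraction $\Delta/(2+\Delta)$, where $\Delta$ is the honest top-two margin. We prove that when the same $n$ agents answer a stream of $T$ tasks, the sharp threshold for certifying almost all of the tasks is $\min\{\Delta,1/2\}$. With $k$ draws per agent and task it is $\min\{1/2,\,1-(1-\Delta)^k\}$. We assume a fixed fault set, a common view of who reported what, and honest labels that are conditionally i.i.d. on each task. We allow a probability $\delta$ that any certificate in the stream is false, and take $n,T\to\infty$ and $\delta\to0$ with $\log(T/\delta)=o(n)$. An online rule attains the threshold without knowing the label laws. For fixed $k$, a fault fraction below $1/2$ and large $n$, it misses only $O(\gamma^{-2}\log^3(1/\gamma))$ of the tasks whose threshold exceeds the fault fraction by $\gamma$, a number independent of $T$ and of the alphabet. For small $\gamma$ and $\delta$, every rule can be forced to miss $\Omega(\gamma^{-2}/\log(1/\gamma))$ such tasks. Both relaxations are necessary: with one draw per agent, nothing is gained above $\Delta/(2+\Delta)$ on a task the adversary singles out, or at $\delta=0$.

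## 1 Introduction

A faulty agent can distort one vote without being noticed. It is much harder for a group of faulty agents to distort many votes without standing out. A committee that keeps its members from task to task therefore has evidence that no single histogram contains.

The GRAIN paper (Anonymous, Theorem 7) settles the single-histogram problem. If $f=\lfloor\beta n\rfloor$ of $n$ agents are Byzantine, a rule that never errs needs an honest lead above $2f$. The attack cancels $f$ of the lead, and the observer must discount another $f$ in case the faulty agents supported the winner. The condition $(n-f)\Delta>2f$ gives the threshold $\Delta/(2+\Delta)\le1/3$.

Over a stream, these two costs behave differently. The discount has to be paid on every task, since any task could be the only one attacked. The attack can succeed only a bounded number of times, since the same agents must carry it out. On the remaining tasks, the faulty agents either lose their weight or behave on average like honest ones. The condition becomes

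$$n\Delta>f,$$

together with an honest majority. For $\Delta\le1/2$ this multiplies the tolerable fault fraction by $2+\Delta$, with no additional model calls.

**Three questions.** **Achievability (Q1).** Which tasks can an online observer certify? **Impossibility (Q2).** Which tasks can no observer certify? **Threshold (Q3).** Where do the answers meet, and what does the gain depend on?

**Contributions.** All results use the model of §3: a fixed fault set, identified reports in a common view, conditionally i.i.d. honest labels, and soundness error $\delta$.

1. **An online certificate with boundedly many exceptions** (§4.1). Let $\beta<1/2$, and let $n$ be at least a constant (depending on $k$ and $\gamma$) times $\log(Tn/\delta)$. One rule is sound on all tasks at once and certifies all but a constant number of those with $1-(1-\Delta)^k\ge\beta+\gamma$.
2. **Matching impossibility** (§4.2). As $n\to\infty$ and $\delta\to0$, no rule certifies a task with $1-(1-\Delta)^k<\beta$, even when nobody attacks. No rule tolerates $\beta>1/2$. For fixed $\beta$ and $k$, our number of exceptions is optimal up to logarithmic factors in $1/\gamma$.
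3. **A higher sharp threshold** (§4.3). For long streams with $\log(T/\delta)=o(n)$, average coverage jumps from one to zero at $\min\{1/2,1-(1-\Delta)^k\}$. At $k=1$ this is at least $3/2$ times the single-task threshold for every $\Delta>0$.

The single-task theorem is sharp in its own setting. We pass it by allowing a vanishing error probability and a bounded number of lost tasks, and Proposition 7 shows that neither allowance can be dropped.

## 2 Related Work

**Plurality certificates.** Xu et al. (2026) certify a class when its observed lead exceeds $f$. The GRAIN paper proves this optimal among error-free rules and derives $\Delta/(2+\Delta)$, the best earlier threshold we know for this problem. The validity target is an abstaining form of differential consensus (Fitzi & Garay, 2003). Managoli et al. (2025) study abstention when testing between two given laws under contamination. Ota et al. (2026) certify a mode from uncorrupted samples using products $\prod(1+\alpha Z)$, where $Z$ is a difference of two class indicators. Our guard uses that product at $\alpha=-1$.

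**Persistent faults.** Spreading the cost of disruption over many instances is the idea behind player elimination (Hirt et al., 2000) and dispute control (Beerliová-Trubíniová & Hirt, 2006), where misbehaviour produces an explicit conflict. Here every report is individually legal, so the evidence is statistical. Cross-task evidence is also used in adversarial crowdsourcing (Steinhardt et al., 2016; Ma & Olshevsky, 2020) and in reputation systems for LLM debate (Zhang et al., 2026). Counting the abstentions of a learner that must not err follows Li et al. (2008).

**Robust estimation.** Our filter adapts the method of Diakonikolas et al. (2016), with a sparse semidefinite relaxation as in Balakrishnan et al. (2017). The closest technique is the online filter of Kane et al. (2023). They keep decreasing weights across rounds and bound the cumulative $\ell_2$ estimation error with a $\log T$ overhead, for a sufficiently small corruption rate and $n$ polynomial in the total dimension. Such a bound does not tell the observer which individual outputs are safe, nor does it locate a threshold. For that we need a filter that works up to $\beta=1/2$ while removing almost no honest weight, and a guard whose constant is exact. Our dyadic step is the classical Rademacher–Menshov argument and plays the role of their recursion.

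For one task with $k$ draws per agent, learning from untrusted batches gives estimation error of order $\beta/\sqrt k$ for small $\beta$, up to logarithms (Qiao & Valiant, 2017; Jain & Orlitsky, 2019). This corresponds to a threshold of order $\Delta\sqrt k$. Over a stream, our threshold is about $k\Delta$ when $k\Delta$ is small. Our lower bounds build on the standard mixture argument for Huber contamination (Chen et al., 2018).

## 3 Problem Formulation

Fix a finite alphabet $\mathcal C$ with at least two classes, at any grain. There are $n$ identified agents. A set $B$ of at most $f=\lfloor\beta n\rfloor$ of them is Byzantine, and the rest form the honest set $H$. On each task $t=1,\dots,T$, agent $i$ reports labels $X_{it1},\dots,X_{itk}\in\mathcal C$. The case $k=1$ is the sampling model of GRAIN.

**Assumption 1.**

(i) Task $t$ has an unknown law $p_t$, which may depend on a shared context and on everything that happened earlier. Given these, its honest labels are i.i.d. from $p_t$. Concretely, $p_t$ cuts $[0,1)$ into half-open intervals $I_t(c)$ of length $p_t(c)$, and $X_{it\ell}=c$ when $U_{it\ell}\in I_t(c)$, for independent uniform variables $U_{it\ell}$.

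(ii) $B$ is the same on all tasks and is independent of the $U_{it\ell}$. Byzantine reports are arbitrary and may depend on all honest labels. An *attack* is a possibly random choice of $B$ and of these reports.

(iii) The decision layer has a common view of the reports and of their senders.

Write $c_t^*$ for a mode of $p_t$, and set

$$\Delta_t=p_t(c_t^*)-\max_{d\ne c_t^*}p_t(d),\qquad \theta(x)=1-(1-x)^k .$$

A *rule* outputs $D_t\in\mathcal C\cup\{\perp\}$ for each task. It is *online* if $D_t$ uses only tasks $1,\dots,t$.

**Definition 1 (Soundness and coverage).** A rule is *$\delta$-sound* if, for all laws and attacks, with probability at least $1-\delta$ every output $D_t\neq\perp$ is the strict plurality of the honest labels of task $t$. For laws $p_1,\dots,p_T$ fixed in advance, the *coverage* is

$$\mathrm{Cov}=\sup_{\delta\text{-sound rules}}\ \inf_{\text{attacks}}\ \frac1T\sum_{t=1}^T\Pr[D_t=c_t^*].$$

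The supremum includes randomised rules and rules that read the whole stream before answering. At $\delta=0$ and $k=1$, soundness is GRAIN's honest-plurality validity.

> **Running example.** Let $k=1$ and $p_t=(0.7,0.3)$ on every task, so $\Delta=0.4$. Let $\beta=0.35$, about twice the single-task threshold $1/6$. If the faulty agents imitate honest ones, the observed lead is about $0.4n>f$ and the histogram certifies. To prevent this, they must report the second class on roughly $37\%$ of their votes instead of $30\%$. One task cannot show who is responsible. Over a few thousand spoiled tasks, the responsible agents separate from the rest.

## 4 The Threshold of a Standing Committee

All proofs are in Appendix A.

### 4.1 Achievability: a filter and a guard

Fix $\beta<1/2$ and a gap $0<\gamma\le1-2\beta$. Put

$$\lambda=2^{-k}\gamma,\qquad \varepsilon=\lambda/16,\qquad R^2=\lceil4\ln(8/\varepsilon)\rceil .$$

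Let $K$ be the least power of two with

$$K>800R^2\lambda^{-2}(1+\log_2K)^2. \tag{1}$$

Then $K=O(\lambda^{-2}\log^3(1/\lambda))$.

For classes $c\ne d$, agent $i$'s *evidence for $d$ against $c$* on task $t$ is

$$e_{it}(c,d)=\prod_{\ell=1}^k\big(1-\mathbb 1[X_{it\ell}=c]+\mathbb 1[X_{it\ell}=d]\big)\in[0,2^k].$$

For an honest agent its mean is $(1-p_t(c)+p_t(d))^k$. This is at least one if $p_t(d)\ge p_t(c)$, and at most $(1-\Delta_t)^k$ if $c=c_t^*$. Let $z_i$ be the vector with coordinates $2^{-k}e_{it}(c,d)$, indexed by $(t,c,d)$.

For a matrix $M$, let $\|M\|_1$ be the sum of the absolute values of its entries, and let $M_{ss}$ be the diagonal block belonging to task $s$. Define

$$\mathcal M_t=\Big\{M\succeq0\text{ supported on tasks }\le t:\ \ \|M\|_1\le K,\ \ \sum_s\|M_{ss}\|_1\le1\Big\},$$

and write $\|v\|_M^2=v^\top Mv$.

> **The rule.** Start with weights $w_i=1$. On task $t$, run the filter and then the guard.
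>
> *Filter.* Repeat the following steps.
>
> 1. Let $\bar z$ be the $w$-weighted mean of the $z_i$, and let $V(M)=\sum_iw_i\|z_i-\bar z\|_M^2$. Find $M\in\mathcal M_t$ that maximises $V$ to within $R^2n$. If $V(M)\le21R^2n$, go to the guard.
> 2. Pick an agent $j$ such that $\|z_i-z_j\|_M\le2R$ for more than $n/2$ agents $i$.
> 3. Set $\tau_i=(\|z_i-z_j\|_M^2-20R^2)_+$ and $\tau_{\max}=\max\{\tau_i:w_i>0\}$. Replace each $w_i$ by $w_i(1-\tau_i/\tau_{\max})$.
>
> *Guard.* Output $c$ if it is the only class satisfying
> $$\sum_iw_i\,e_{it}(c,d)<n-f-\gamma n/2\qquad\text{for all }d\ne c. \tag{2}$$
> Otherwise output $\perp$.
>
> If step 2 finds no agent, or if all weights vanish, abstain from then on.

With $k=1$, unit weights and no slack, Eq. (2) is the histogram criterion $N_c-N_d>f$.

**Theorem 1 (Online certification).** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $\beta<1/2$, $0<\gamma\le1-2\beta$ and*

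$$n\ge CK^2\lambda^{-2}\ln(Tn/\delta). \tag{3}$$

*For every attack, with probability at least $1-\delta$:*

*(i) every output $D_t\ne\perp$ is both the strict honest plurality and the unique mode of $p_t$;*

*(ii) $D_t=c_t^*$ on all but fewer than $K$ of the tasks with $\theta(\Delta_t)\ge\beta+\gamma$.*

*The rule is online and deterministic. It solves at most $n+T$ semidefinite programs of size polynomial in $n$, $T$ and $|\mathcal C|$.*

Neither $K$ nor Eq. (3) depends on the alphabet. For fixed $k$ and $\gamma$, the error $\delta$ can be exponentially small in $n$, and the stream can be exponentially long.

The proof has three steps. Let $m$ be the vector with coordinates $2^{-k}(1-p_t(c)+p_t(d))^k$, and put $y_i=z_i-m$. The coordinates of $y_i$ lie in $[-1,1]$.

**Lemma 2 (Honest regularity).** *Under Eq. (3), with probability at least $1-\delta$ the following hold simultaneously for all sequences of laws:*

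- *(R1) $\sum_{i\in H}(\|y_i\|_M^2-R^2/2)_+\le\varepsilon n$ for every $M\in\mathcal M_T$;*
- *(R2) every coordinate of $\sum_{i\in H}y_i$ has absolute value at most $\varepsilon n$;*
- *(R3) for all $t$ and $c$, the honest count of $c$ on task $t$ is within $k\varepsilon n$ of $k|H|p_t(c)$.*

**Lemma 3 (The filter spares honest weight).** *Suppose (R1) holds. Then step 2 always finds an agent, and $\sum_{i\in H}(1-w_i)\le\varepsilon n$ at all times. The weights $w^t$ used by the guard on task $t$ satisfy*

$$\sum_iw_i^t\|y_i\|_M^2\le200R^2n\qquad\text{for all }M\in\mathcal M_t. \tag{4}$$

**Lemma 4 (Few tasks are biased).** *Suppose (R1) holds. Then fewer than $K$ tasks $t$ have a coordinate $a=(t,c,d)$ with $\sum_iw_i^t\,y_{i,a}\ge\lambda n/2$.*

Soundness rests on the bound on lost honest weight, and coverage rests on Lemma 4. The observer never has to know which tasks were biased.

### 4.2 Impossibility: what no observer can certify

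**Theorem 5 (Limits of certification).** *Fix the laws in advance, and consider any $\delta$-sound rule.*

*(a) Let $0<\gamma\le\beta<1$. If $\theta(\Delta_t)\le\beta-\gamma$, then in the fault-free execution*

$$\Pr[D_t=c_t^*]\le\delta+2e^{-(1-\beta)\gamma^2n/(8k)}.$$

*(b) If $1/2<\beta<1$, a single attack gives $\Pr[D_t=c_t^*]\le\delta+2e^{-2(\beta-1/2)^2n}$ for every $t$.*

*(c) Let $0<\gamma\le\min\{\beta/2,\,1/2-\beta\}$, and let every task have the two-class law with $\theta(\Delta)=\beta+\gamma$. Let $r\le T$ be an integer with*

$$r\le\frac{k\beta^2}{5000\,\gamma^2\ln(2/\gamma)}.$$

*Then a single attack gives $\Pr[D_t=c_t^*]\le\delta+3e^{-\gamma^2n/(4k)}$ for every $t\le r$.*

For fixed $\beta\in(0,1/2)$ and $k$, part (c) and Theorem 1 show that the optimal number of exceptions is $\gamma^{-2}$ up to logarithmic factors, once $n$ and $T$ are large and $\delta$ is small.

### 4.3 The threshold

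**Theorem 6 (Resilience of a standing committee).** *Under Assumption 1, fix $k$ and $0<\beta<1$. Let $n,T\to\infty$ and $\delta\to0$ with $\log(T/\delta)=o(n)$. If every task has margin $\Delta$, then*

$$\begin{aligned}\beta<\beta_k^*:&\quad \mathrm{Cov}\to1,\\ \beta>\beta_k^*:&\quad \mathrm{Cov}\to0,\end{aligned}\qquad\text{where}\quad \beta_k^*=\min\Big\{\tfrac12,\ 1-(1-\Delta)^k\Big\}. \tag{5}$$

*More generally, suppose the empirical distribution of the margins converges weakly to $\nu$. If $\beta<1/2$ and $\nu\{x:\theta(x)=\beta\}=0$, then $\mathrm{Cov}\to\nu\{x:\theta(x)>\beta\}$. If $\beta>1/2$, then $\mathrm{Cov}\to0$.*

| margin $\Delta$ | single task, $\Delta/(2+\Delta)$ | stream, $k=1$ | stream, $k=3$ |
|---|---|---|---|
| 0.1 | 0.048 | 0.100 | 0.271 |
| 0.2 | 0.091 | 0.200 | 0.488 |
| 0.4 | 0.167 | 0.400 | 0.500 |
| 1 | 0.333 | 0.500 | 0.500 |

**Proposition 7 (Both relaxations are needed).** *Let every task have the same law $p$, with margin $\Delta>0$, and fix $\beta<1$. The following hold for every $T$.*

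*(i) Let $k=1$ and $\beta>\Delta/(2+\Delta)$. For any designated task $t$, some attack gives $\Pr[D_t=c_t^*]\le\delta+e^{-\Omega(n)}$ for every $\delta$-sound rule. The same holds for general $k$ if $p$ is supported on two classes and $\beta/(1-\beta)>\Delta\sqrt{k/2}$.*

*(ii) Let $k=1$, $\beta>\Delta/(2+\Delta)$ and $\delta=0$. Then $\mathrm{Cov}\to0$ as $n\to\infty$.*

Part (i) also extends the impossibility half of GRAIN's theorem from error-free rules to rules that may err.

## 5 Discussion

**Two budgets.** With one draw per agent, a committee has two fault budgets. Below $\Delta/(2+\Delta)$, even a task chosen by the adversary is safe. Between that value and $\min\{\Delta,1/2\}$, the adversary can force a bounded number of abstentions, while false certificates remain as unlikely as $\delta$. A resilience claim should say which budget it refers to.

**Combining the certificates.** For $k=1$, an observer can use the histogram certificate when it applies and our rule otherwise. The combination is still $\delta$-sound. Outside the failure event of Theorem 1 the two never conflict, since both can return only the honest plurality.

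**Above one third.** Theorem 6 is consistent with the classical requirement $n>3f$, because the common view is assumed. In a synchronous network with signatures, the broadcast protocol of Dolev & Strong (1983) supplies that view for any $f<n$. All honest agents can then run the deterministic rule and reach the same outputs.

## 6 Limitations

The results are theoretical. The group size in Eq. (3) is far beyond committees of ten agents, and our upper bounds grow exponentially with $k$. The boundary $\beta=\beta_k^*$ is not settled, and a polylogarithmic gap remains in the number of exceptions.

Unlike the histogram certificate, our rule needs the statistical model for its soundness. Some such assumption is unavoidable. If honest agents could have arbitrary individual laws, point masses would explain every array of reports, and the argument for Proposition 7(ii) would restore the old threshold. Mixed-model committees and fault sets that move between tasks are outside our results. Finally, certifying a mode does not show that the answer is correct.

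## 7 Conclusion

For a large standing committee with a fixed fault set, a common view and conditionally i.i.d. honest labels, almost every task can be certified with vanishing error up to a fault fraction of $\min\{1/2,1-(1-\Delta)^k\}$, and no further. With one draw per agent, this raises the threshold from $\Delta/(2+\Delta)$ to $\min\{\Delta,1/2\}$, at the price of a bounded number of abstentions.

## A Proofs

**Tools.** We use the following published facts. For (T1), (T3) and (T4), see Boucheron et al. (2013). The $\sigma_i$ are independent uniform signs.

- **(T1) Hoeffding.** A sum of $N$ independent terms, each ranging over an interval of length $b$, exceeds its mean by $x$ with probability at most $e^{-2x^2/(Nb^2)}$.
- **(T2) Pinelis (1994, Theorem 3.5).** If $u_t$ are independent mean-zero Euclidean vectors with $\|u_t\|\le b_t$ and $\sum_tb_t^2\le1$, then $\Pr[\|\sum_tu_t\|\ge x]\le2e^{-x^2/2}$.
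- **(T3) Symmetrisation and bounded differences.** Take at most $n$ i.i.d. samples and a class of $[0,b]$-valued functions $g$. With probability at least $1-\delta/2$,
$$\sup_g\sum_i\big(g(i)-\mathbb Eg\big)\le2\,\mathbb E\sup_g\sum_i\sigma_ig(i)+b\sqrt{n\ln(2/\delta)/2}.$$
- **(T4) Contraction and finite classes.** Composing every function of a class with a fixed 1-Lipschitz map does not increase $\mathbb E\sup_g\sum_i\sigma_ig(i)$. For $N$ vectors $v\in[-1,1]^n$, we have $\mathbb E\max_v|\sum_i\sigma_iv_i|\le\sqrt{2n\ln(2N)}$.

**Lemma 2.** Condition on $B$. For a deterministic sequence of laws $p$ and a matrix $M\in\mathcal M_T$, put

$$g_{p,M}(i)=(\|y_i\|_M^2-R^2/2)_+ .$$

This is a function of the uniforms of honest agent $i$. It lies in $[0,K]$, because $\|y_i\|_M^2\le\|M\|_1$. We bound its sum uniformly over $(p,M)$, which covers adaptively chosen laws as well. The suprema below can be restricted to countable sets of parameters, so they are measurable.

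*Expectation.* Let $y_i^{(t)}$ keep only the coordinates of task $t$. The vectors $u_t=M^{1/2}y_i^{(t)}$ are independent and have mean zero, and $\|u_t\|^2\le\|M_{tt}\|_1$. By (T2), $\Pr[\|y_i\|_M^2\ge s]\le2e^{-s/2}$. Hence

$$\mathbb Eg_{p,M}\le\int_{R^2/2}^\infty2e^{-s/2}\,ds=4e^{-R^2/4}\le\varepsilon/2 .$$

*Uniformity.* For a task $t$ and intervals $I,J\subseteq[0,1)$, define

$$\zeta_{t,I,J}(i)=\prod_{\ell=1}^k\tfrac12\big(1-\mathbb 1_I(U_{it\ell})+\mathbb 1_J(U_{it\ell})\big)\in[0,1].$$

Whatever the laws, each coordinate of an honest $z_i$ is one of these functions. The constant $1$ is also one of them, with $I=\emptyset$ and $J=[0,1)$. Intervals cut at most $(kn+1)^2$ subsets out of $kn$ points. Given the uniforms, there are therefore at most $N=T(kn+1)^4$ distinct vectors $(\zeta(i))_{i\in H}$.

A product $y_{i,a}y_{i,b}$ expands into four terms $\zeta(i)\zeta'(i)$, with coefficients in $[-1,1]$ that do not depend on $i$. Using (T4) and $\|M\|_1\le K$,

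$$\mathbb E\sup_{p,M}\sum_{i\in H}\sigma_ig_{p,M}(i)\le\mathbb E\sup_{p,M}\sum_{i\in H}\sigma_i\,y_i^\top My_i\le4K\,\mathbb E\max_{\zeta,\zeta'}\Big|\sum_{i\in H}\sigma_i\zeta(i)\zeta'(i)\Big|\le4K\sqrt{2n\ln(2N^2)}.$$

By (T3), with probability at least $1-\delta/2$ the uniform deviation is $O\big(K\sqrt{n\ln(N/\delta)}\big)$. Eq. (3) implies $k\le n$, so $\ln(N/\delta)=O(\ln(Tn/\delta))$. The deviation is therefore at most $\varepsilon n/2$ when $C$ is large enough. This proves (R1).

For (R2) and (R3), apply (T3) and (T4) to the functions $\zeta_{t,I,J}$, the functions $k^{-1}\sum_\ell\mathbb 1_I(U_{it\ell})$, and their complements $1-g$. These take values in $[0,1]$ and give at most $4N$ distinct vectors. With probability at least $1-\delta/2$, the deviation is $O\big(\sqrt{n\ln(N/\delta)}\big)\le\varepsilon n$. ∎

**Lemma 3.** For $M\in\mathcal M_t$, let $G=\{i\in H:\|y_i\|_M\le R\}$. Each honest agent outside $G$ contributes at least $R^2/2\ge1$ to the sum in (R1). Since $\varepsilon<(1-2\beta)/2$,

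$$|G|\ge(1-\beta-\varepsilon)n>n/2 .$$

Any member of $G$ therefore qualifies in step 2. Conversely, the chosen agent $j$ is within $2R$ of more than $n/2$ agents, and one of these lies in $G$. So $\|y_j\|_M\le3R$.

For honest $i$ this gives $\|z_i-z_j\|_M^2\le2\|y_i\|_M^2+18R^2$, and hence $\tau_i\le2(\|y_i\|_M^2-R^2)_+$. By (R1),

$$\sum_{i\in H}w_i\tau_i\le2\varepsilon n .$$

The weighted mean minimises the weighted sum of squared distances. Whenever step 3 is reached, we therefore have

$$\sum_iw_i\tau_i\ge\sum_iw_i\|z_i-z_j\|_M^2-20R^2n\ge V(M)-20R^2n>R^2n. \tag{6}$$

Step 3 removes weight $w_i\tau_i/\tau_{\max}$ from agent $i$. The honest share of the weight removed in any pass is thus at most $2\varepsilon/R^2\le\varepsilon$. At most $n$ weight is ever removed, so honest agents lose at most $\varepsilon n$. In particular, the weights never all vanish.

When the filter stops, $V(M)\le22R^2n$ for every $M\in\mathcal M_t$. Fix such an $M$ and its set $G$. The weight of $G$ is at least $n/2-\varepsilon n\ge n/4$. For $i\in G$,

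$$\|\bar z-m\|_M^2\le2\|z_i-\bar z\|_M^2+2R^2 .$$

Averaging over $G$ with the weights $w$ gives $\|\bar z-m\|_M^2\le176R^2+2R^2=178R^2$. Finally,

$$\sum_iw_i\|y_i\|_M^2=V(M)+\Big(\sum_iw_i\Big)\|\bar z-m\|_M^2\le200R^2n. \qquad∎$$

**Lemma 4.** Suppose that tasks $t_1<\dots<t_K$ have such coordinates $a_1,\dots,a_K$. Put

$$S_i=\sum_{j=1}^Kw_i^{t_j}\,y_{i,a_j},\qquad\text{so that}\qquad\sum_iS_i\ge K\lambda n/2 .$$

Let $L=1+\log_2K$. For a dyadic block $J\subseteq\{1,\dots,K\}$, write $Y_{iJ}=\sum_{j\in J}y_{i,a_j}$ and $t(J)=t_{\max J}$.

Let $v$ be the indicator vector of $\{a_j:j\in J\}$. It has at most one non-zero coordinate per task, so $vv^\top/|J|\in\mathcal M_{t(J)}$. Eq. (4) gives

$$\sum_iw_i^{t(J)}Y_{iJ}^2\le200R^2n\,|J|. \tag{7}$$

Weights only decrease. For $u\in(0,1)$, the set $\{j:w_i^{t_j}>u\}$ is therefore a prefix of $\{1,\dots,K\}$. It is a disjoint union of at most $L$ dyadic blocks $J$, each with $w_i^{t(J)}>u$. By Jensen's inequality and Cauchy–Schwarz,

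$$S_i^2=\Big(\int_0^1\sum_{j:\,w_i^{t_j}>u}y_{i,a_j}\,du\Big)^2\le\int_0^1L\sum_J\mathbb 1\big[w_i^{t(J)}>u\big]\,Y_{iJ}^2\,du=L\sum_Jw_i^{t(J)}Y_{iJ}^2 .$$

The dyadic blocks have total size $LK$. Summing over $i$ and using Eq. (7) gives $\sum_iS_i^2\le200R^2nL^2K$. Hence

$$(K\lambda n/2)^2\le n\sum_iS_i^2\le200R^2n^2L^2K .$$

So $K\le800R^2L^2/\lambda^2$, contradicting Eq. (1). ∎

**Theorem 1.** Work on the event of Lemma 2.

*(i)* Suppose $c$ satisfies Eq. (2) on task $t$. Fix $d\ne c$ and put $x=p_t(c)-p_t(d)$. Evidence is non-negative, so the Byzantine terms can be dropped. By Lemma 3 and (R2),

$$\sum_iw_i^te_{it}(c,d)\ge\sum_{i\in H}e_{it}(c,d)-2^k\varepsilon n\ge|H|(1-x)^k-2\cdot2^k\varepsilon n=|H|(1-x)^k-\gamma n/8 .$$

Since $n-f\le|H|$, Eq. (2) gives $|H|\big(1-(1-x)^k\big)>3\gamma n/8$. Bernoulli's inequality then gives $k|H|x>3\gamma n/8$, and in particular $x>0$.

By (R3), the honest count of $c$ exceeds that of $d$ by at least

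$$k|H|x-2k\varepsilon n>3\gamma n/8-\gamma n/16>0 .$$

As $d$ was arbitrary, $c$ is the unique mode and the strict honest plurality.

*(ii)* Let $\theta(\Delta_t)\ge\beta+\gamma$ and $D_t\ne c_t^*$. By the proof of (i), no other class satisfies Eq. (2), so $c_t^*$ must violate it for some $d$. For the coordinate $a=(t,c_t^*,d)$ we have $2^km_a\le(1-\Delta_t)^k\le1-\beta-\gamma$. Therefore

$$2^k\sum_iw_i^t\,y_{i,a}\ge(1-\beta-\gamma/2)n-(1-\beta-\gamma)n=\gamma n/2 .$$

By Lemma 4, fewer than $K$ tasks have this property.

*Cost.* Step 1 maximises a linear function over $\mathcal M_t$, which is a semidefinite program. Eq. (6) holds in every execution, so $\tau_{\max}>0$ and each pass through step 3 sets a positive weight to zero. There are at most $n$ such passes, and one further program per task. ∎

**Indistinguishability lemma used by Theorem 5 and Proposition 7.** We identify a fixed sequence of laws with the product law that it induces on one honest agent's transcript in $(\mathcal C^k)^T$.

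**Lemma 8.** *Let $0<\beta'<\beta<1$ and $\eta=e^{-2(\beta-\beta')^2n}$. Let $Q$ be a sequence of laws, and let $\mu$ be a probability law on transcripts with $\mu\ge(1-\beta')Q$ pointwise.*

*(i) Under $Q$, some attack makes the law of all reports $\eta$-close to $\mu^{\otimes n}$ in total variation.*

*(ii) Let $q$ be the law of task $t$ in $Q$. Suppose $q(c)=0$, or $q(d)\ge q(c)+s$ for some $d$ and some $s>0$. Then a $\delta$-sound rule run on $\mu^{\otimes n}$ outputs $D_t=c$ with probability at most $\delta+\eta+e^{-k(1-\beta)s^2n/2}$. The last term can be omitted if $q(c)=0$.*

**Lemma 8.** Mark each agent independently with probability $\beta'$. Let marked agents draw their transcripts from $(\mu-(1-\beta')Q)/\beta'$, and let the others be honest. The reports then have law $\mu^{\otimes n}$. By (T1), more than $f$ agents are marked with probability at most $\eta$. The attack corrupts the marked agents, except that in this case it corrupts nobody. This proves (i).

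Under this attack, $D_t=c$ requires either a soundness failure or that $c$ is the honest plurality. The latter is impossible if $q(c)=0$. Otherwise it requires a sum of at least $k(1-\beta)n$ independent terms in $[-1,1]$, each with mean at most $-s$, to be positive. Now (T1) and part (i) give (ii). ∎

**Theorem 5.** Let $P$ be the given sequence of laws. We use the following construction. For a law $p$ with mode $c^*$ and margin $\Delta<\rho<1$, put $\rho'=\min\{\rho,p(c^*)\}$ and

$$q=\frac{p-\rho'\,\mathbb 1_{c^*}}{1-\rho'}. \tag{8}$$

Then $p\ge(1-\rho)q$, and so $p^{\otimes k}\ge(1-\theta(\rho))\,q^{\otimes k}$. Moreover, either $q(c^*)=0$, or the runner-up $d$ has $q(d)-q(c^*)=(\rho-\Delta)/(1-\rho)\ge\rho-\Delta$. Note also that $\theta$ is increasing and $k$-Lipschitz on $[0,1]$.

*(a)* Put $\beta'=\beta-\gamma/2$ and define $\rho$ by $\theta(\rho)=\beta'$. Then $\rho-\Delta_t\ge\gamma/(2k)$. Let $Q$ be $P$ with $p_t$ replaced by the law in Eq. (8), so that $P\ge(1-\beta')Q$. The fault-free reports have law $P^{\otimes n}$. Apply Lemma 8(ii) with $\mu=P$ and $s=\gamma/(2k)$.

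*(b)* Let $Q$ put all the mass of each task $t$ on some class other than $c_t^*$. Take $\mu=(P+Q)/2$ and $\beta'=1/2$. Apply Lemma 8(i) to $P$ and Lemma 8(ii) to $Q$.

*(c)* Assume $r\ge1$. Let $p$ be the given law. Let $p'$ be the law on the same two classes that favours the same class $c^*$, with margin $\Delta'$ defined by $\theta(\Delta')=\beta-2\gamma$. Define $\rho$ by $\theta(\rho)=\beta-\gamma$, and let $q$ be obtained from $p'$ and $\rho$ by Eq. (8). Then $\rho-\Delta'\ge\gamma/k$.

Let $P'$ use $p'$ on the first $r$ tasks and $p$ on the others. For $t\le r$, let $Q_t$ be $P'$ with the law of task $t$ replaced by $q$. All $r$ alternatives lie under one common envelope:

$$Q_t\le\frac{P'}{1-\beta+\gamma}\qquad\text{for every }t\le r. \tag{9}$$

We show that this envelope almost covers $P$ too. Wherever $\theta(x)\le1/2$, we have $x\le1/2$ and $\theta'(x)\ge k(1-\theta(x))\ge k/2$. Hence $\Delta-\Delta'\le6\gamma/k$, and the two probabilities of $p$ and of $p'$ all lie in $[1/4,3/4]$. It follows that

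$$|\ln(p/p')|\le12\gamma/k,\qquad \mathrm{KL}(p\,\|\,p')\le\chi^2(p\,\|\,p')\le48\gamma^2/k^2 .$$

Under $P$, the variable $\Lambda=\ln(P/P')$ is a sum of $kr$ independent terms. Its mean is at most $48r\gamma^2/k\le\beta/4$. Also $-\ln(1-\beta+\gamma)\ge\beta-\gamma\ge\beta/2$. By (T1) and the bound on $r$,

$$\Pr_P\Big[P>\frac{P'}{1-\beta+\gamma}\Big]\le\Pr_P\big[\Lambda-\mathbb E\Lambda>\beta/4\big]\le\exp\Big(-\frac{k\beta^2}{4608\,r\gamma^2}\Big)\le\frac\gamma2 .$$

Therefore the function $F=\max\{P,\,P'/(1-\beta+\gamma)\}$ has total mass at most

$$\frac1{1-\beta+\gamma}+\frac\gamma2\le\frac1{1-\beta+\gamma/2}.$$

With $\beta'=\beta-\gamma/2$, there is thus a probability law $\mu\ge(1-\beta')F$. By Eq. (9), $\mu$ dominates $(1-\beta')P$ and every $(1-\beta')Q_t$. Lemma 8(i), applied to $P$, gives the attack. Lemma 8(ii), applied to $Q_t$ with $s=\gamma/k$, then bounds $\Pr[D_t=c^*]$ by

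$$\delta+2e^{-\gamma^2n/2}+e^{-(1-\beta)\gamma^2n/(2k)}\le\delta+3e^{-\gamma^2n/(4k)}. \qquad∎$$

**Theorem 6.** For $\beta>1/2$, use Theorem 5(b). Let $\beta<1/2$ and fix $0<\gamma\le\min\{\beta,1-2\beta\}$. Eq. (3) holds for all large $n$, because $\log(T/\delta)=o(n)$. Theorem 1 gives

$$\mathrm{Cov}\ge(1-\delta)\,\frac{\#\{t:\theta(\Delta_t)\ge\beta+\gamma\}}T-\frac KT .$$

Theorem 5(a) uses the same fault-free execution for every task, and gives

$$\mathrm{Cov}\le\frac{\#\{t:\theta(\Delta_t)>\beta-\gamma\}}T+\delta+o(1).$$

By weak convergence,

$$\nu\{\theta>\beta+\gamma\}\le\liminf\mathrm{Cov}\le\limsup\mathrm{Cov}\le\nu\{\theta\ge\beta-\gamma\}.$$

Letting $\gamma\downarrow0$ proves the general statement. Taking $\nu$ to be a point mass gives Eq. (5) for $\beta\ne1/2$. If $\beta=1/2>\beta_k^*$, then $\theta(\Delta)<\beta$ and Theorem 5(a) applies directly. ∎

**Proposition 7.** *(i)* In both cases there is a law $q$ in which a rival strictly beats the mode $c^*$ of $p$, and for which

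$$\mathrm{TV}(p^{\otimes k},q^{\otimes k})<\frac\beta{1-\beta}.$$

For $k=1$, move slightly more than $\Delta/2$ of mass from $c^*$ to the runner-up. This suffices because $\beta>\Delta/(2+\Delta)$ is equivalent to $\beta/(1-\beta)>\Delta/2$. In the two-class case, take $q$ slightly past the uniform law $u$ on the two classes. This suffices because $\mathrm{KL}(p\,\|\,u)\le\Delta^2$, so Pinsker's inequality gives $\mathrm{TV}(p^{\otimes k},u^{\otimes k})\le\Delta\sqrt{k/2}$.

Let $P$ use $p$ on every task, and let $Q$ be $P$ with $q$ on task $t$. The total mass of $\max\{P,Q\}$ is $1+\mathrm{TV}(p^{\otimes k},q^{\otimes k})$, which is at most $1/(1-\beta')$ for some $\beta'<\beta$. Choose a probability law $\mu\ge(1-\beta')\max\{P,Q\}$. Apply Lemma 8(i) to $P$ and Lemma 8(ii) to $Q$.

*(ii)* Take any array of reports and any set of at least $n-f$ agents. Under uniform laws, that array arises with positive probability with that set honest. A $0$-sound rule can therefore output $c$ on task $t$ only if $c$ is the strict plurality of every such set. This requires an observed lead above $f$ over every rival.

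Let $f$ faulty agents report the runner-up on every task. Certifying $c^*$ then requires its honest lead over the runner-up to exceed $2f$. That lead has mean $(n-f)\Delta$, and $2f/(n-f)\to2\beta/(1-\beta)>\Delta$. By (T1), the probability tends to zero uniformly in $t$. ∎
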